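# Nearly Smallest Bayesian Networks from Polynomially Many Independence Tests under Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering a Bayesian network exactly can take exponentially many independence tests, and finding the smallest network is NP-hard when some variables are hidden. We determine how closely the smallest network can be approached in polynomial time. We assume that the tests are correct and that the distribution is faithful to a directed acyclic graph, which may contain hidden variables. No bound on degrees is assumed.

Our first algorithm uses $O(n^2+nd^3)$ tests, where $n$ is the number of visible variables and $d$ is the least possible maximum in-degree. It returns a structure that represents the visible distribution exactly. Each of its families lies inside a family of every other such structure, and it has at most twice the least possible number of parameters. For binary variables, with hidden variables allowed, the factor 2 is optimal unless P = NP.

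When no variable is hidden, an anytime algorithm reaches the factor $1+2^{-s}$ with $d^s\,\mathrm{poly}(n)$ tests, and also limits the number of superfluous edges. For binary variables, its worst-case number of tests is optimal up to a polynomial factor for the first guarantee. For the second it is optimal up to a polynomial factor and a constant in the exponent.

**Keywords:** Bayesian networks, independence tests, Markov blanket, hidden variables, approximation algorithms, anytime algorithms.

## 1 Introduction

Every joint distribution can be written as a Bayesian network, so the value of a network lies in its being small. The number of its parameters governs how much data is needed to fit it. The size and overlap of its families govern the cost of inference. One would therefore like to induce a network that is both correct and about as small as the domain permits.

Structure is usually induced either by optimizing a score or by testing conditional independencies. In the second tradition, Margaritis and Thrun [MT99] proposed finding the Markov blankets first and then working inside them. Their GS algorithm uses $O(n^2+nb^22^b)$ tests when all variables are visible and blankets have at most $b$ members. They expected an exponential factor to be unavoidable. For dense domains they proposed an anytime variant with a fixed budget of random tests, and evaluated it experimentally.

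Two obstacles have since been established. Exact recovery does require a number of tests exponential in the in-degree [MAGK21]. And once variables may be hidden, finding the network with the fewest parameters is NP-hard, even with perfect tests and bounded in-degree [CHM04]. Neither result says how good a network can be obtained with limited effort.

This paper answers that question for correct tests and faithful distributions.

- With hidden variables allowed, a local algorithm with no exponential factor finds a network whose in-degree, blankets and treewidth are all optimal. Its number of parameters is within a factor 2 of optimal (Theorem 1).
- Without hidden variables, an anytime algorithm brings this factor down to $1+2^{-s}$ at stage $s$. It ends with the true structure up to equivalence (Theorem 2).
- With hidden variables, any constant factor below 2 is NP-hard for binary variables (Theorem 3). Without them, the anytime algorithm is essentially optimal in its worst-case number of tests (Theorem 4).

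## 2 Preliminaries

Capitals denote variables and bold capitals denote sets. The set $\mathbf V$ of visible variables has $n$ members. Variable $X$ takes $r_X$ values, and $r=\min_X r_X\ge 2$. Following [MT99], $X\leftrightarrow_{\mathbf S}Y$ means that $X$ and $Y$ are dependent given $\mathbf S$. A *test* decides one such statement about visible variables.

**Standing assumption.** The distribution $P$ of $\mathbf V$ is the marginal of a Bayesian net with graph $G$, whose nodes are $\mathbf V$ and possibly some hidden variables. The statement $X\leftrightarrow_{\mathbf S}Y$ holds exactly when $\mathbf S$ does not d-separate $X$ and $Y$ in $G$. All tests are answered correctly.

The *family* of a node consists of the node and its parents. We write $\mathbf F(X)$ for the family of $X$ in $G$, and $\mathbf{An}(\mathbf R)$ for $\mathbf R$ together with its ancestors in $G$. A set is *ancestral* if it contains all its ancestors. The *moral graph* of an ancestral set joins two nodes when they lie in the family of one of its members.

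We use the moralization criterion [LDLL90]: $\mathbf S$ d-separates two sets exactly when it separates them in the moral graph of the ancestral set generated by all three. We also use the decomposition, weak union and contraction rules for independence [Pea88].

A directed acyclic graph $H$ on $\mathbf V$ *represents* $P$ if $P$ factorizes along $H$. Its *size* is its number of free parameters. Call a set *headed* in $H$ if one of its members, the *head*, has all the others as parents. Give a set $\mathbf T$ the *weight* $w(\mathbf T)=\prod_{X\in\mathbf T}(r_X-1)$. The subsets of $\mathbf S$ have total weight $\prod_{X\in\mathbf S}r_X$, so

$$\mathrm{size}(H)=\sum_X (r_X-1)\prod_{Y\text{ a parent of }X} r_Y=\sum_{\mathbf T\text{ headed in }H}w(\mathbf T).\tag{1}$$

For $X\in\mathbf R\subseteq\mathbf V$, the *blanket* and the *closed blanket* of $X$ in $\mathbf R$ are

$$\mathbf B_{\mathbf R}(X)=\{Y\in\mathbf R-\{X\}: X\leftrightarrow_{\mathbf R-\{X,Y\}}Y\},\qquad \mathbf K_{\mathbf R}(X)=\mathbf B_{\mathbf R}(X)\cup\{X\}.$$

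They have three standard properties.

**(B1)** Given $\mathbf B_{\mathbf R}(X)$, the variable $X$ is independent of the rest of $\mathbf R$. Indeed, on a path from $X$ in the moral graph of $\mathbf{An}(\mathbf R)$, the first other member of $\mathbf R$ belongs to $\mathbf B_{\mathbf R}(X)$.

**(B2)** Suppose $\mathbf B_{\mathbf R}(X)\subseteq\mathbf S\subseteq\mathbf R-\{X\}$ and $Y\in\mathbf S$. Then $Y\in\mathbf B_{\mathbf R}(X)$ if and only if $X\leftrightarrow_{\mathbf S-\{Y\}}Y$. This follows from (B1) and the three rules. It is the principle behind the shrinking phase of [MT99].

**(B3)** Fix a topological order of $H$. Then $H$ represents $P$ if and only if the parents of each $X$ include $\mathbf B_{\mathbf R}(X)$, where $\mathbf R$ consists of $X$ and its predecessors. Sufficiency follows from (B1) and the chain rule, and necessity from weak union.

Finally, $b=\max_X|\mathbf B_{\mathbf V}(X)|$, and $d$ is the least maximum in-degree of a net that represents $P$. Neither is given to the algorithms. We assume $d\ge1$ when stating bounds.

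## 3 The Local Elimination Algorithm

Call a set $\mathbf K$ *solid* if every two of its members are dependent given the rest of $\mathbf K$. Checking this takes one test per pair. The algorithm in Table 1 builds the net from last node to first, each time removing a variable whose closed blanket is solid.

> 1. **[Compute Blankets]** Set $\mathbf R\leftarrow\mathbf V$ and compute $\mathbf B_{\mathbf R}(X)$ for all $X$.
> 2. While $\mathbf R\ne\emptyset$:
>    - **[Select]** Scan $\mathbf R$ in order of increasing blanket size. Let $X$ be the first variable for which $\mathbf K_{\mathbf R}(X)$ is solid.
>    - **[Connect]** Make $\mathbf B_{\mathbf R}(X)$ the parent set of $X$ in $H$, and remove $X$ from $\mathbf R$.
>    - **[Update]** Delete $X$ from all blankets. For each two parents of $X$, use (B2) to decide whether they remain in each other's blankets.

Table 1: The Local Elimination algorithm.

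**Theorem 1.** *Under the standing assumption, with hidden variables allowed, the algorithm runs in polynomial time, makes $O(n^2+nd^3)$ tests, and returns a net $H$ that represents $P$. For every net $H'$ that represents $P$:*

1. *each family of $H$ is contained in a family of $H'$;*
2. $\mathrm{size}(H)\le\frac{r}{r-1}\,\mathrm{size}(H')\le 2\,\mathrm{size}(H')$.

By the first statement, $H$ has maximum in-degree $d$, and its moral graph is contained in the moral graph of every $H'$. Its blankets and the treewidth of its moral graph are therefore the smallest possible.

### Proof of correctness

Fix $\mathbf R\subseteq\mathbf V$. Call two nodes of $\mathbf{An}(\mathbf R)$ *$\mathbf R$-linked* if their families in $G$ share a node outside $\mathbf R$. A *cluster* of $\mathbf R$ is a connected component of this relation. The *cell* of a cluster is the set of members of $\mathbf R$ that occur in the families of its nodes.

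A path in the moral graph of $\mathbf{An}(\mathbf R)$ whose interior avoids $\mathbf R$ corresponds to a chain of linked families. Hence $Y\in\mathbf B_{\mathbf R}(X)$ exactly when $X$ and $Y$ share a cell. In other words, $\mathbf K_{\mathbf R}(X)$ is the union of the cells that contain $X$.

**Lemma 1.** *If $\mathbf C$ is a cell of $\mathbf R$ and $\mathbf C\subseteq\mathbf S\subseteq\mathbf R$, then $\mathbf C$ lies inside a cell of $\mathbf S$. In particular, every cell is solid.*

*Proof.* Let $U$ belong to the cluster of $\mathbf C$, and take a shortest directed path from $U$ to $\mathbf R$. Every node of the path except the last is outside $\mathbf R$ and links itself to its successor. The last node is therefore in the same cluster, and so in $\mathbf C$. Thus the whole cluster lies in $\mathbf{An}(\mathbf C)\subseteq\mathbf{An}(\mathbf S)$. Its links pass through nodes outside $\mathbf R$, so they are also $\mathbf S$-links. For the last claim, take $\mathbf S=\mathbf C$. ∎

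**Lemma 2.** *If $X\in\mathbf R$ has no child in $\mathbf{An}(\mathbf R)$, then $\mathbf K_{\mathbf R}(X)$ is the cell of the cluster of $X$. This applies to the last member of $\mathbf R$ in any topological order of $G$.*

*Proof.* Among the families of nodes of $\mathbf{An}(\mathbf R)$, only its own contains $X$. ∎

By these two lemmas, the Select step always finds a variable. That variable need not be a sink of $G$. The next two lemmas show that removing it is nevertheless safe.

**Lemma 3.** *If $\mathbf K=\mathbf K_{\mathbf R}(X)$ is solid, then it is a cell of $\mathbf R$.*

*Proof.* Since $\mathbf K$ is solid, the closed blanket within $\mathbf K$ of its last member is all of $\mathbf K$. By Lemma 2, $\mathbf K$ is the cell of a cluster $\Gamma$ of $\mathbf K$. Choose $U\in\Gamma$ with $X\in\mathbf F(U)$. Let $\Gamma'$ be the cluster of $\mathbf R$ that contains $U$, and let $\mathbf C$ be its cell. Then $X\in\mathbf C$, so $\mathbf C\subseteq\mathbf K$.

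Consider a $\mathbf K$-link from a node of $\Gamma\cap\Gamma'$. It passes through a node outside $\mathbf K$. That node cannot be in $\mathbf R$, since it would then be in $\mathbf C$. So the link is also an $\mathbf R$-link. It follows that $\Gamma\subseteq\Gamma'$, and hence $\mathbf K\subseteq\mathbf C$. ∎

**Lemma 4.** *If $\mathbf K_{\mathbf R}(X)$ is solid, then every cell of $\mathbf R-\{X\}$ lies inside a cell of $\mathbf R$.*

*Proof.* Removing $X$ adds no ancestors, and the only new links pass through $X$. A cluster of $\mathbf R-\{X\}$ therefore lies either within one cluster of $\mathbf R$, or within the union of those clusters whose cells contain $X$. In the second case its cell lies in $\mathbf K_{\mathbf R}(X)$, which is a cell by Lemma 3. ∎

By Lemma 4, blankets only shrink, so (B2) applies in the Update step. By Lemma 1, a cell that does not contain $X$ stays together when $X$ is removed. Only pairs of parents of $X$ therefore need to be retested. The blankets are thus maintained correctly, and $H$ represents $P$ by (B3).

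By Lemma 3 and repeated use of Lemma 4, each family of $H$ lies inside a cell $\mathbf C$ of $\mathbf V$. Let $H'$ represent $P$. Let $Z$ be the last member of $\mathbf C$ in a topological order of $H'$, and let $\mathbf S$ consist of $Z$ and its predecessors. Lemma 1 gives $\mathbf C\subseteq\mathbf K_{\mathbf S}(Z)$. By (B3), $\mathbf C$ lies in the family of $Z$ in $H'$. This proves the first statement.

For the second, let $\mathbf T$ be headed in $H$ but not in $H'$. It lies in the $H'$-family of some $Z$, and $Z\notin\mathbf T$, since otherwise $\mathbf T$ would be headed in $H'$. Assign to $\mathbf T$ the set $\mathbf T\cup\{Z\}$. This set is headed in $H'$ and has weight at least $(r-1)w(\mathbf T)$. The assignment is injective, because deleting the head recovers $\mathbf T$. By (1),

$$\mathrm{size}(H)\le \mathrm{size}(H')+\frac{\mathrm{size}(H')}{r-1}.$$

### Timing Analysis

Step 1 takes $\binom n2$ tests by the definition of a blanket, as in [PE08]. A solid closed blanket lies inside a cell of $\mathbf V$, so it has at most $d+1$ members. The scan therefore never reaches a larger one.

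We store all test results. Since blankets only shrink, each variable is checked with at most $d+1$ different closed blankets, at $O(d^2)$ tests each. Each Update step takes $O(d^2)$ tests. The total is $O(n^2+nd^3)$, and the remaining work is polynomial. This completes the proof of Theorem 1.

### Discussion

Any correct blanket algorithm may be used in step 1. After that step, every test stays inside one closed blanket.

The algorithm guarantees compactness, but its edges need not be causal. If $G$ consists of many independent causes of one effect, every closed blanket is solid, and the algorithm may return a complete graph. That graph has about twice the optimal size. The next section removes this loss when all variables are visible.

## 4 An Anytime Algorithm for Fully Visible Domains

In this section $G$ has no hidden nodes, and $m$ is its number of edges. The cells of $\mathbf V$ are then the families of $G$, so $d$ is the maximum in-degree of $G$.

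Moreover, a set $\mathbf T$ that is headed in $G$ is headed in every net that represents $P$. Any two of its members are adjacent or have a common child in $\mathbf T$. They are therefore dependent given any set that contains the rest of $\mathbf T$, and (B3) applies. In particular, $G$ has the least size, and its adjacencies occur in every net that represents $P$.

The algorithm maintains an ordered partition of $\mathbf V$ into *blocks*, in which every initial union of blocks is ancestral. It starts by computing the blankets $\mathbf B_{\mathbf V}(X)$, with $\mathbf V$ as the only block. It then runs in stages $s=0,1,2,\dots$. In stage $s$ it applies Table 2 to the blocks until all of them are accepted, and outputs the recorded parent sets. Test results are stored throughout.

> Let $\mathbf A$ be the block, $\mathbf U$ the union of the earlier blocks, and $\mathbf R=\mathbf U\cup\mathbf A$.
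>
> 1. **[Compute Graph]** For each $X\in\mathbf A$, obtain $\mathbf B_{\mathbf R}(X)$ from $\mathbf B_{\mathbf V}(X)\cap\mathbf R$ by (B2). Let $M$ be the graph on $\mathbf R$ that joins each $X\in\mathbf A$ to this blanket and joins all pairs in $\mathbf U$.
> 2. **[Eliminate]** In a copy of $M$, repeatedly delete a member of $\mathbf A$ whose remaining neighbors are pairwise adjacent. Record those neighbors as its parents.
> 3. **[Test Remainder]** If members of $\mathbf A$ remain, test each against each remaining neighbor, given its other remaining neighbors. At the first independence, go to step 5.
> 4. **[Test Cliques]** For $j=0,\dots,s$, take each maximal clique of $M$ that meets $\mathbf A$, and omit $j$ of its members in every possible way. In the resulting set, test each pair that meets $\mathbf A$, given the rest of that set. At the first independence, go to step 5. If there is none, accept the block and stop.
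> 5. **[Split]** Let $X\not\leftrightarrow_{\mathbf S}Y$, with $X\in\mathbf A$, be the independence found. Compute $\mathbf D=\{W\in\mathbf A-\mathbf S-\{X,Y\}:X\leftrightarrow_{\mathbf S\cup\{W\}}Y\}$. Replace $\mathbf A$ by $\mathbf A-\mathbf D$ followed by $\mathbf D$.

Table 2: Examining one block at stage $s$.

**Theorem 2.** *Under the standing assumption, with no hidden variables, stage $s$ ends after a total of*

$$O\Big(n^2b+nd^2\sum_{j=0}^{s}\binom{d-1}{j}\Big)$$

*tests. Its output $H$ represents $P$, and:*

1. $\mathrm{size}(H)\le\big(1+\frac{1}{(r-1)r^s}\big)\mathrm{size}(G)\le(1+2^{-s})\,\mathrm{size}(G)$;
2. *$H$ has all the adjacencies of $G$ and at most $\frac{d-1}{2(s+1)}\,m$ others;*
3. *$H$ is Markov equivalent to $G$ if $s\ge d-1$, or if no two nonadjacent nodes of $G$ have more than $s$ common children.*

### Proof of correctness

Since $\mathbf R$ is ancestral, its moral graph is contained in that of $\mathbf V$. This justifies step 1. The graph $M$ is the moral graph of $\mathbf R$ with $\mathbf U$ made complete.

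**Lemma 5.** *In step 5, both $\mathbf D$ and $\mathbf A-\mathbf D$ are nonempty, and $\mathbf R-\mathbf D$ is ancestral.*

*Proof.* The nodes $X$ and $Y$ are adjacent in the moral graph of $\mathbf R$ but not in $G$, so they have a common child in $\mathbf R$. This child is outside $\mathbf U$, because $\mathbf U$ is ancestral. It is outside $\mathbf S$, because $\mathbf S$ separates $X$ and $Y$. Hence it is in $\mathbf D$. Also $X\in\mathbf A-\mathbf D$.

Let $W\in\mathbf D$ have a child $W'\in\mathbf R$. Then $W'\in\mathbf A$, and we must show $W'\in\mathbf D$. Put $\mathbf Q=\mathbf{An}(\mathbf S\cup\{X,Y\})$. If $W$ were in $\mathbf Q$, conditioning on it would leave the relevant moral graph unchanged and could not create a dependence. So $W\notin\mathbf Q$, and therefore $W'\notin\mathbf Q$.

Some path joins $X$ to $Y$ in the moral graph of $\mathbf Q\cup\mathbf{An}(W)$ and avoids $\mathbf S$. It also avoids $W'$, which is not a node of that graph. The same path exists in the moral graph of $\mathbf Q\cup\mathbf{An}(W')$. Hence $W'\in\mathbf D$. ∎

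The invariant is thus preserved, and there are at most $n-1$ splits. From now on, "last" and "after" refer to a topological order of $G$ that agrees with the current order of the blocks.

Let $\mathbf R'$ be the set that remains at some moment of step 2. A path of $M$ whose interior has been deleted can be shortened to a single edge, by bypassing its interior nodes in their order of deletion. So any two nodes that share a cell of $\mathbf R'$ are adjacent in $M$. This has two consequences.

First, the parents recorded for $X$ include its blanket in the set that remains when it is deleted. The output therefore represents $P$, by (B3).

Second, step 3 always finds an independence if members of $\mathbf A$ remain. The last remaining node $Z$ is in $\mathbf A$, and by Lemma 2 its closed blanket in $\mathbf R'$ is a clique of $M$. Since $Z$ could not be deleted, it has a remaining neighbor outside that blanket. By (B2), the test of this pair reports independence.

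It remains to study step 4. If this step is reached, $M$ is chordal, since deleting $\mathbf A$ and then $\mathbf U$ is a perfect elimination order. Every maximal clique that meets $\mathbf A$ is one of the recorded families. Write $\mathbf N(\mathbf C)$ for the nodes outside $\mathbf C$ that have a neighbor in $\mathbf C$. We need one property of chordal graphs.

**(C)** *If $\mathbf K$ is a clique and $\mathbf C$ is a component of $M-\mathbf K$, then some node of $\mathbf C$ is adjacent to all of $\mathbf N(\mathbf C)$.*

To see this, recall that a chordal graph that is not complete has two nonadjacent nodes whose neighborhoods are cliques [Dir61]. As $\mathbf N(\mathbf C)$ is a clique, the graph induced on $\mathbf C\cup\mathbf N(\mathbf C)$ has such a node in $\mathbf C$. While $|\mathbf C|\ge2$, deleting this node keeps $\mathbf C$ connected and leaves $\mathbf N(\mathbf C)$ unchanged. The final node of $\mathbf C$ is the one required.

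For $Y\in\mathbf K$, let $\mathbf K_{\le Y}$ denote the members of $\mathbf K$ that do not come after $Y$.

**Lemma 6.** *Let $\mathbf K$ be a clique of $M$ and let $Y\in\mathbf K\cap\mathbf A$. Suppose that $Y$ is dependent on each other member of $\mathbf K_{\le Y}$, given the rest of $\mathbf K_{\le Y}$.*

- *If all parents of $Y$ are in $\mathbf K$, then $\mathbf K_{\le Y}\subseteq\mathbf F(Y)$.*
- *Otherwise, the parents outside $\mathbf K$ lie in one component $\mathbf C$ of $M-\mathbf K$, and $\mathbf K_{\le Y}\subseteq\mathbf N(\mathbf C)$.*

*Proof.* Let $X$ be another member of $\mathbf K_{\le Y}$. Some path joins $Y$ to $X$ in the moral graph of $\mathbf{An}(\mathbf K_{\le Y})$, with no interior node in $\mathbf K_{\le Y}$. No node of this graph comes after $Y$. So the interior avoids all of $\mathbf K$, and the first step goes to a parent of $Y$. The path is also a path of $M$.

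In the first case the path must be a single edge. In the second case, since $\mathbf F(Y)$ is a clique of $M$, its members outside $\mathbf K$ lie in one component $\mathbf C$, and its members inside $\mathbf K$ lie in $\mathbf N(\mathbf C)$. Either $X$ is a parent of $Y$, or the interior of the path lies in $\mathbf C$. In both situations $X\in\mathbf N(\mathbf C)$. ∎

**Lemma 7.** *A maximal clique $\mathbf K$ that meets $\mathbf A$ and passes the tests with $j=0$ is the family in $G$ of its last member.*

*Proof.* Apply Lemma 6 to the last member $Y$. In the second case, (C) gives a node adjacent to all of $\mathbf K$, contrary to maximality. So $\mathbf K\subseteq\mathbf F(Y)$, and equality holds by maximality. ∎

The next lemma locates every error that the algorithm can make.

**Lemma 8.** *Let $\mathbf A$ be accepted at stage $s$. Let $\mathbf T$ be a clique of $M$ that meets $\mathbf A$ and is not headed in $G$. Then:*

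*(a) some maximal clique $\mathbf K\supseteq\mathbf T$ has at least $s+1$ members after the last member of $\mathbf T$;*

*(b) the members of $\mathbf T$ have at least $s+1$ common children in $G$.*

*Proof.* (a) Let $Y$ be the last member of $\mathbf T$. For a maximal clique $\mathbf K\supseteq\mathbf T$, let $\mathbf C(\mathbf K)$ be the component of $M-\mathbf K$ that contains the parents of $Y$ outside $\mathbf K$. Let it be empty if there are no such parents. Choose $\mathbf K$ so that $\mathbf C=\mathbf C(\mathbf K)$ is as small as possible.

Suppose that at most $s$ members of $\mathbf K$ come after $Y$. Then step 4 has verified the hypothesis of Lemma 6. The first case of that lemma would make $\mathbf T$ headed. So $\mathbf C$ is nonempty and $\mathbf T\subseteq\mathbf N(\mathbf C)$.

Take $W\in\mathbf C$ as in (C), and extend $\mathbf N(\mathbf C)\cup\{W\}$ to a maximal clique $\mathbf K'$. It contains $\mathbf T$. All parents of $Y$ lie in $\mathbf C\cup\mathbf N(\mathbf C)$, and $\mathbf N(\mathbf C)\subseteq\mathbf K'$. Hence $\mathbf C(\mathbf K')\subseteq\mathbf C-\{W\}$, contradicting the choice of $\mathbf K$.

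(b) We use induction on the number of nodes after $Y$. Take $\mathbf K$ from (a), and let $Z_0,\dots,Z_s$ be its last $s+1$ members. If every $\mathbf K_{\le Z_j}$ is headed in $G$, then its head is $Z_j$, and these are the required children. Otherwise some $\mathbf K_{\le Z_j}$ is not headed. It is a clique that contains $\mathbf T$ and ends later, so the induction hypothesis applies to it. ∎

We can now prove the three statements. Call a set *superfluous* if it is headed in $H$ but not in $G$. It is a clique of the graph $M$ for the block of its head, so Lemma 8 applies to it.

By Lemmas 7 and 8(a), a superfluous set lies in some family $\mathbf F(Z)$ with its last $s+1$ members removed. The removed members are $Z$ and $s$ of its parents. The subsets of what remains have total weight at most

$$r^{-s}\prod_{Y\text{ a parent of }Z}r_Y .$$

This is at most $1/((r-1)r^s)$ times the number of parameters of $Z$ in $G$. Summing over $Z$ and using (1) gives the first statement.

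An extra edge of $H$ is a superfluous pair, so its ends have at least $s+1$ common children. A node with $k$ parents is a common child of $\binom k2\le k(d-1)/2$ pairs. Summing over nodes gives the second statement.

Every superfluous set contains two nodes that are nonadjacent in $G$. By Lemma 8(b) these have more than $s$ common children. By Lemmas 7 and 8(a), the set has at most $d-s$ members. Under either hypothesis of the third statement, therefore, no superfluous set exists, and $H$ and $G$ have the same headed sets. They then have the same adjacencies and V-structures, so they are equivalent [VP90].

### Timing Analysis

At most $2n-1$ blocks are ever created. Steps 1, 3 and 5 use $O(nb)$ tests per block, for a total of $O(n^2b)$. A clique that fails a test with $j=0$ causes a split, so such cliques cost $O(nb^2)$ tests in all.

By Lemma 7, every other clique tested is one of the $n$ families of $G$. A test inside a family is determined by a pair and at most $s$ omitted members. Each family thus accounts for at most $\binom{d+1}{2}\sum_{j\le s}\binom{d-1}{j}$ distinct tests. This completes the proof of Theorem 2. The running time is within a polynomial factor of the bound on the number of tests.

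### Discussion

For every fixed $\varepsilon>0$, Theorem 2 gives a net within a factor $1+\varepsilon$ of the least size in polynomial time, however large the neighborhoods are.

Both algorithms output only a structure. Filling in full tables still takes time exponential in $d$. The statements about families and edges depend only on d-separation, so they also hold for models with short descriptions, such as faithful Gaussian nets.

## 5 Limits of Approximation

With hidden variables, the constant in Theorem 1 cannot be improved. By (B3), the least size depends only on $G$ and the numbers of values. Distributions that satisfy the standing assumption exist for every $G$ [Mee95].

**Theorem 3.** *For every $r\ge2$ and $0<\varepsilon\le 1/(r-1)$ there is a constant $b$ for which the following problem is NP-hard. The input is a graph $G$ with hidden nodes, whose visible variables take $r$ values and have blankets of size at most $b$. The task is to approximate the least size of a net that represents $P$ within the factor $\frac r{r-1}-\varepsilon$.*

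The proof is in Appendices A and B. Tests can be answered from $G$ in polynomial time, so the theorem also applies to algorithms that use tests.

Without hidden variables, the obstacle is the number of tests.

**Theorem 4.** *Consider an adaptive randomized algorithm that learns about $P$ only through at most $t$ tests. Suppose that on every faithful net with $n=d+1$ binary variables, all visible, it returns with probability at least $2/3$ a net $H$ that represents $P$ and meets the guarantee below.*

1. *If the guarantee is $\mathrm{size}(H)\le(1+2^{-s-2})\,\mathrm{size}(G)$, where $0\le s\le d-1$, then $t\ge\frac13\binom{d+1}2\binom{d-1}s$.*
2. *If the guarantee is that $H$ has fewer than $\frac d{8s}\,m$ edges, where $1\le s\le n/16$, then $t\ge\frac13(n/s)^{s/2}$.*

*Proof.* On a complete graph all tests report dependence, and the output must be complete with probability at least $2/3$. Suppose that a complete output violates the guarantee for some graph $G$. Suppose also that, when the nodes of $G$ are named at random, any fixed test reports independence with probability at most $p$.

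Fix the coins of the algorithm and follow its run on the complete graph. With probability at least $1-tp$, the run on the renamed $G$ is identical. Hence $2/3-tp\le1/3$, so $t\ge1/(3p)$. It remains to construct $G$.

*Part 1.* Order the nodes as follows: $d-1-s$ nodes, then $X$ and $Y$, then $s$ nodes. Include every forward edge except $X\to Y$. Exactly one test reports independence, namely that of $X$ and $Y$ given the first group. So $1/p=\binom{d+1}2\binom{d-1}s$. A complete net has size $2^{d+1}-1$, which exceeds $\mathrm{size}(G)$ by $2^{d-1-s}$. This violates the guarantee.

*Part 2.* Let $k=\lfloor\sqrt{sn}\rfloor$. Arrange the nodes in five consecutive layers. Layers $\mathbf L_1$ and $\mathbf L_5$ have $s$ nodes each, $\mathbf L_3$ is a single node $Z$, and $\mathbf L_4$ has $k$ nodes. Layer $\mathbf L_2$ holds the rest. Since $n\ge16s$, it has a subset $\mathbf L_2'$ of size $k$.

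Include every forward edge with an end in $\mathbf L_1\cup\mathbf L_3\cup\mathbf L_5$, and all edges from $\mathbf L_2'$ to $\mathbf L_4$. Then $m\le(2s+1)n+k^2\le4sn$. A complete net has $nd/2\ge\frac d{8s}m$ edges, which violates the guarantee.

Suppose that $\mathbf S$ separates $X$ and $Y$, with $X$ the earlier node. There are three cases.

- Both are in $\mathbf L_2$. Then $\mathbf S$ contains their common parents $\mathbf L_1$. It avoids $\mathbf L_4$, whose nodes descend from their common child $Z$.
- Both are in $\mathbf L_4$. Then $\mathbf S$ contains $\mathbf L_2'$ and avoids $\mathbf L_5$.
- $X\in\mathbf L_2-\mathbf L_2'$ and $Y\in\mathbf L_4$. Again $\mathbf S$ avoids $\mathbf L_5$. The path $X\to Z\to Y$ forces $Z\in\mathbf S$. The paths $X\to Z\leftarrow W\to Y$, for $W\in\mathbf L_2'$, then force $\mathbf L_2'\subseteq\mathbf S$.

In each case one set must be inside $\mathbf S$ and another outside it. The two sets have sizes $s$ and $k$ in some order, and contain neither $X$ nor $Y$. Condition on which nodes are tested and on the set of names given to the union of the two sets. Of the $\binom{k+s}s$ equally likely divisions of those names, at most one works. So we may take

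$$1/p=\binom{k+s}s\ge\Big(\frac{k+s}s\Big)^s\ge(n/s)^{s/2}.\qquad∎$$

Let us compare these bounds with Theorem 2, for binary variables.

For $s\ge2$, the factor $1+2^{-s}$ in size requires at least $\frac13\max_{j\le s-2}\binom{d-1}j$ tests. This is within a factor polynomial in $n$ of the upper bound.

For edges, let $2\le\rho\le d/16$. Theorem 2 with $s=\lceil d/\rho\rceil$ gives at most $\rho m$ edges, and Theorem 4 applies with $s=\lfloor d/(16\rho)\rfloor$. Up to polynomial factors, a factor $\rho$ in the number of edges therefore costs $\rho^{\Theta(d/\rho)}$ tests. In particular, no algorithm with a fixed number of tests per pair can guarantee a correct net with $O(m)$ edges as neighborhoods grow.

## 6 Discussion and Related Work

The PC algorithm [SGS93] and the GS algorithm [MT99] aim at exact recovery. The closest predecessor of Table 1 is MARVEL [MAGK21], from which we take the scheme of scanning by blanket size, removing a variable and updating blankets. MARVEL recovers a fully visible net with $O(n^2+nd^22^d)$ tests, and the same paper proves a lower bound of $\Omega(n^2+nd2^d)$. Its extension [AMGK21] recovers an ancestral graph when there are hidden variables. Both certify a removal by trying exponentially many subsets of a blanket. Solidity is a weaker certificate that needs one test per pair.

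Shiragur, Zhang and Uhler [SZU24] obtain a coarse ordered partition of a fully visible net from polynomially many tests. Our use of ancestral prefixes, and the splitting rule of Lemma 5, follow their work. Franquesa Monés, Zhang and Uhler [FZU26] achieve exact recovery with $n^{O(c)}$ tests, where $c$ is the size of the largest undirected clique of the essential graph. Squires, Amaniampong and Uhler [SAU20] use elimination with bounded lookahead as a heuristic for finding sparse orderings. To our knowledge, none of these works bounds the excess size of a net found under a limited budget of tests. The complete graph with one edge missing, used in part 1 of Theorem 4, is a standard example in this literature.

Chickering, Heckerman and Meek [CHM04] proved that finding the net with the fewest parameters is NP-hard even with an independence oracle. A promise version is treated in [BCGM24]. The hard instances of [CHM04] are marginals of faithful nets, so they satisfy our standing assumption. Theorems 1 and 3 determine the exact approximability of their problem on this class. Greedy equivalence search returns an inclusion-optimal net for such distributions [CM02], but we know of no comparable bound on its size or running time. Maximizing arbitrary local scores is a different problem, and is much harder to approximate [HSS26].

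Two of our tools are known in other forms. Cells are essentially c-components, or districts, together with their parents [TP02, Ric03], and they are closely related to the parametrizing sets of [HE20]. Headed sets are the sets recorded by the characteristic imset [SHL10].

## 7 Conclusion

With correct tests and a faithful distribution, the exponential cost of Bayesian net induction is needed only for exactness. Polynomially many local tests give a correct net with optimal families and at most twice the optimal number of parameters, even when some variables are hidden. For binary variables with hidden ones allowed, a smaller constant is NP-hard to guarantee. When all variables are visible, the excess can be made arbitrarily small at essentially the least possible cost in tests.

We have not analyzed errors in the tests. How much data is needed to retain these guarantees remains open.

## Appendix A: A covering problem

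A *term system* has $N$ items. Each item owns a nonempty list of *terms*, and each term is a set of items.

**Lemma 9.** *For every $0<\delta<1/4$, it is NP-hard to distinguish the following two cases.*

- *Yes: some set $\mathbf S$ of at most $\delta N$ items contains a term of every item.*
- *No: for every set $\mathbf T$ of at least $\delta N$ items, at most $\delta N$ items own a term disjoint from $\mathbf T$.*

*This holds with $N\ge1/\delta$, and with three quantities bounded by constants depending on $\delta$: the number of terms an item owns, the size of a term, and the number of terms, over all owners, that contain a given item.*

*Proof.* We use two published results.

The first is the hardness of Label Cover [Raz98, Fei98]. An instance is a bipartite graph in which each edge has a nonempty set of allowed pairs of labels from $\{1,\dots,q\}$. For every $\eta>0$, there are constants bounding $q$ and the degree for which the following is NP-hard: decide whether some labeling satisfies all edges, or every labeling satisfies at most an $\eta$ fraction of them. Put $g=8\ln(1/\delta)/\delta$ and $\eta=\delta^3/(2g^2)$. By adding unused labels we may assume $q\ge1/\delta$.

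The second concerns expanders. On any number of vertices one can construct, in polynomial time, a regular multigraph of constant degree whose nontrivial normalized eigenvalues have absolute value at most $1/2$ [AB09, Ch. 21]. In such a graph, a random walk with $\ell$ vertices avoids a set of density $\varphi$ with probability at most $(1-\varphi/2)^\ell$ [Vad12, Thm. 4.17].

A *slot* consists of an edge of the Label Cover instance, one of its ends $u$, and a label $\alpha$. We say that the slot *names* $(u,\alpha)$. Place an expander on the slots, and let the items be its walks with $\ell=\lfloor\delta q\rfloor$ vertices. Assign to each item the edge $uv$ of its first slot. Every edge receives the same constant number of items.

For each allowed pair $(\alpha,\beta)$ of $uv$, the item owns one term. It consists of all walks that visit a slot naming $(u,\alpha)$ or $(v,\beta)$. All degrees involved are constant, which gives the three bounds. Also $N\ge q\ge1/\delta$.

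Suppose a labeling satisfies all edges. Let $\mathbf S$ be the set of walks that visit a slot naming a vertex with its assigned label. Its density is at most $\ell/q\le\delta$, and it contains a term of every item.

Conversely, suppose that $\mathbf T$ violates the No condition. Give each vertex $u$ the list of labels $\alpha$ such that no walk of $\mathbf T$ visits a slot naming $(u,\alpha)$. Let $\varphi$ be the fraction of slots that name listed pairs. Then $\delta\le(1-\varphi/2)^\ell$. Since $\ell\ge\delta q/2$, this gives $2q\varphi\le g$.

The quantity $2q\varphi$ is the average, over edges, of the total length of the two lists. So this total exceeds $2g/\delta$ on at most a $\delta/2$ fraction of the edges. On the other hand, a term disjoint from $\mathbf T$ gives an allowed pair in the lists, and this happens on more than a $\delta$ fraction of the edges. Choosing labels at random from the lists therefore satisfies, in expectation, more than a fraction $(\delta/2)(\delta/g)^2=\eta$ of the edges. ∎

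## Appendix B: Proof of Theorem 3

Take a term system from Lemma 9 and a large constant $a$. For an item $i$ with $p$ terms, create the following nodes.

- Hidden roots $h_{i0},\dots,h_{ip}$.
- Visible *centers* $C_{i1},\dots,C_{ip}$, one per term. The parents of $C_{ij}$ are $h_{i,j-1}$ and $h_{ij}$.
- A set $\mathbf L_i$ of $a$ visible *leaves*. Their parents are $h_{i0}$ and all centers, of any item, whose terms contain $i$.
- A set $\mathbf L_i'$ of at least $a$ visible leaves, whose only parent is $h_{ip}$.

These nodes form one cluster of $\mathbf V$. Its cell $\mathbf K_i$ consists of the leaves and centers of $i$, together with the centers whose terms contain $i$. Choose the sizes of the sets $\mathbf L_i'$ so that all $\mathbf K_i$ have the same constant size $k$. Each variable lies in a bounded number of cells, so all blankets are bounded. The subsets of $\mathbf K_i$ have total weight $r^k$.

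**The Yes case.** Remove the visible variables in the following order.

1. The leaves of all items in $\mathbf S$.
2. For each $i\notin\mathbf S$, one center of $i$ whose term lies in $\mathbf S$.
3. All other leaves.
4. All other centers.

Give each variable, as its parents, its blanket in the set that remains when it is removed. By (B3), this net represents $P$.

No variable has a remaining child when it is removed. Links therefore pass only through hidden nodes, and no cluster mixes two items. By Lemma 2, the family assigned to a variable of item $i$ lies in $\mathbf K_i$. By (1), each item contributes at most $r^k$ to the size.

If $i\notin\mathbf S$, its first variable to be removed is the chosen center, which contributes at most $(r-1)r^{k-1}$. Removing this center cuts the chain of hidden nodes of $i$. Every later family of item $i$ then lies in $\mathbf K_i-\mathbf L_i$ or in $\mathbf K_i-\mathbf L_i'$. These contribute at most $2r^{k-a}$ in all. The size is therefore at most

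$$Nr^k\Big(\delta+\frac{r-1}r+2r^{-a}\Big).\tag{2}$$

**The No case.** Let $H$ represent $P$, and remove its nodes in reverse topological order. Let $\mathbf R_t$ be the set that remains just before step $t$. Let $t_i$ be the step at which the $a$-th member of $\mathbf K_i$ is removed. Call item $i$ *cut* if one of its centers is outside $\mathbf{An}(\mathbf R_{t_i})$.

All children of such a center were removed before step $t_i$. For every $i'$ in its term, these children include the $a$ leaves of $\mathbf L_{i'}$, so $t_{i'}<t_i$. Let $\mathbf T$ consist of $\lceil\delta N\rceil$ items with the largest values of $t_i$. Every cut item outside $\mathbf T$ then owns a term disjoint from $\mathbf T$. Hence at most $\lceil\delta N\rceil+\delta N\le3\delta N$ items are cut.

Suppose that $i$ is not cut, and let $t\le t_i$. All centers of $i$ lie in $\mathbf{An}(\mathbf R_t)$. They are linked to one another, and to the remaining leaves of $i$, through the hidden nodes. At least one leaf of $\mathbf L_i$ remains, and its family contains every center whose term contains $i$. So $\mathbf K_i\cap\mathbf R_t$ lies in one cell of $\mathbf R_t$.

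By (B3), each of the first $a$ removed members of $\mathbf K_i$ has all the remaining members as parents in $H$. Every subset of $\mathbf K_i$ that contains one of these $a$ members is therefore headed in $H$. Count only those subsets that also meet $\mathbf L_i$, so that no set is counted for two items. Their total weight is at least $r^k-2r^{k-a}$. By (1),

$$\mathrm{size}(H)\ge Nr^k(1-3\delta)(1-2r^{-a}).\tag{3}$$

The ratio of (3) to (2) tends to $r/(r-1)$ as $\delta\to0$ and $a\to\infty$. For suitable constants it exceeds $\frac r{r-1}-\varepsilon$, which proves the theorem. ∎
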